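# Discrete Simulation Optimization by Nested Grover Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Hu, and Zhou (2026) proved that a quantum algorithm can select an $\epsilon$-optimal solution from $N$ simulated alternatives, with probability at least $1-\delta$, using $\tilde O(\sqrt N/\epsilon)$ oracle queries. We give an elementary proof of this guarantee in which no mean is estimated. Our algorithm keeps an upper bound on all mean performances. Deciding whether a solution is good then reduces to deciding whether one amplitude is close to zero, which is a Grover search. A second Grover search looks for a solution that passes this test, and the upper bound is lowered when none is found. The proof uses only the rotation formula for Grover's iteration, union bounds, and geometric sums.

## 1. Introduction

Quantum computers offer two quadratic speedups that matter for simulation optimization. A bounded mean can be estimated to accuracy $\epsilon$ with $O(1/\epsilon)$ queries (Brassard et al. 2002), and a marked item among $N$ can be found with $O(\sqrt N)$ queries (Grover 1996). Hu et al. (2026, Theorem 1) obtain both at once for fixed-confidence ranking and selection (R&S). Their algorithm, SOGAS, returns an $\epsilon$-optimal solution with probability at least $1-\delta$. The theorem states a query complexity of $\tilde O(\sqrt N)$ for constant $\epsilon$, and its proof gives the finer bound

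$$
O\!\left(\frac{\sqrt N}{\epsilon}\operatorname{polylog}\frac{N}{\epsilon\delta}\right). \tag{1}
$$

That proof combines three imported quantum subroutines through six further lemmas. How much of this machinery does the result need?

We show that Grover's iteration is enough. Three difficulties must be overcome.

- **Comparing a mean with a threshold.** Grover's iteration detects the size of an amplitude but not its sign, so comparisons are usually made through a mean estimator. We keep the threshold above all the means, so the sign is already known.
- **Locating the optimal value.** A test that detects only closeness to the threshold does not support ordinary bisection. We approach the optimal value from above, in steps too short to jump over it.
- **Controlling errors in superposition.** The outer search also amplifies the mistakes of the inner test. We bound this effect directly: $n$ calls multiply the probability of a marked outcome by at most $n^2$.

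### 1.1. Main Contributions

- We prove the guarantee (1) for all $\epsilon,\delta\in(0,1)$, under the oracle model and boundedness assumption of Hu et al. (2026). The query bound holds on every execution.
- The proof is self-contained. It consists of one lemma about Grover search, applied at two levels, and one loop invariant. It needs no mean or phase estimation, median amplification, concentration inequality, minimum-finding theorem, or comparison with an idealized quantum state.

The simplification comes from using a simpler algorithm. Because the original theorem names SOGAS, Appendix D also verifies that particular procedure. The main proof does not depend on that appendix.

### 1.2. Related Literature

The rate (1) has several earlier derivations. Wiebe et al. (2015) run the minimum-finding algorithm of Dürr and Høyer (1996) on top of amplitude estimation. Wang et al. (2021) treat Bernoulli bandits with variable-time amplification and estimation. The shortest route that we know for general bounded means has four parts: amplitude estimation, a coherent median, the generalized minimum-finding theorem of van Apeldoorn et al. (2020), and a bound on the effect of inaccurate estimates. See Chen and de Wolf (2021, Theorem 2.4) and Gao et al. (2024).

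Recent work removes logarithmic factors by more elaborate arguments. Bae (2026) attains the optimal $\Theta(\sqrt N/\epsilon)$ at constant confidence by interleaving amplification with polynomial filters. Jeffery and Witteveen (2026) use transducers for the related problem of ground-energy estimation. We do not improve these bounds.

In outline, our algorithm is closest to SOGAS and to the extremum routine of Raat et al. (2026). Both bisect on the optimal value, and the latter tests each threshold by amplitude amplification with a fixed schedule. Both rely on a high-confidence numerical estimate of each candidate's value. Our one-sided descent makes such an estimate unnecessary.

Several of our ingredients are borrowed. Storing the difference between a mean and a guess in an amplitude goes back to Grover (1998) and Abrams and Williams (1999). Aaronson and Rall (2020) show that amplitude estimation can itself be built from Grover iterations. Nested search appears in Buhrman et al. (1998), and geometric iteration schedules in Boyer et al. (1998) and Høyer et al. (2003). Poulin and Wocjan (2009) and Ge et al. (2019) scan a spectrum with a narrow filter. Our contribution is to combine these ideas with a shrinking one-sided step, so that one search lemma carries the whole analysis.

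Section 2 recalls Grover's iteration, Section 3 gives the model and the algorithm, Section 4 states the guarantees, and Section 5 concludes. Proofs are in the appendix.

## 2. Preliminaries

### 2.1. Preliminaries on Quantum Computing

A *circuit* is a unitary $B$, applied to the all-zero state $|0\rangle$, together with a known set of *marked* computational basis states. Measuring $B|0\rangle$ gives outcome $z$ with probability $P_B(z)=|\langle z|B|0\rangle|^2$. We write $P_B(S)$ for the probability of a set $S$ of outcomes and $p_B$ for the probability of the marked set. A *call* to $B$ is one use of $B$ or $B^\dagger$. As usual in query complexity, gates that do not involve the oracle are free.

### 2.2. Grover's Algorithm

Let $\Pi$ project onto the marked states, and write

$$
B|0\rangle=\sin\theta\,|g\rangle+\cos\theta\,|u\rangle,\qquad \theta\in[0,\pi/2],
$$

where $|g\rangle$ and $|u\rangle$ are the normalized marked and unmarked parts. Thus $p_B=\sin^2\theta$. The Grover iteration is $G=B(2|0\rangle\langle0|-I)B^\dagger(I-2\Pi)$. In the plane of $|g\rangle$ and $|u\rangle$, it reflects about $|u\rangle$ and then about $B|0\rangle$, so it rotates by $2\theta$ (Brassard et al. 2002).

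For odd $n$, the circuit $B^{[n]}=G^{(n-1)/2}B$ therefore makes $n$ calls to $B$ and prepares $\sin n\theta\,|g\rangle+\cos n\theta\,|u\rangle$. Since $|\sin n\theta|\le n\sin\theta$,

$$
p_{B^{[n]}}=\sin^2 n\theta,\qquad P_{B^{[n]}}(z)\le n^2P_B(z)\quad\text{for every marked } z. \tag{2}
$$

This also holds for $\theta\in\{0,\pi/2\}$, where $G$ multiplies $B|0\rangle$ by $\pm1$.

## 3. Quantum Discrete Simulation Optimization

We first recall the model of Hu et al. (2026) and then describe the algorithm.

### 3.1. Discrete Simulation Optimization

Let $\mathcal X$ be a set of $N$ solutions. Simulating $x\in\mathcal X$ draws a discrete random input $\xi_x$ with mass function $P(\xi_x)$ and reports a performance $Y(x,\xi_x)$. Put $y(x)=\mathbb E[Y(x,\xi_x)]$, and let $x^\star$ be any maximizer of $y$.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-PAC* if its output $\hat x$ satisfies $y(\hat x)\ge y(x^\star)-\epsilon$ with probability at least $1-\delta$.

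**Assumption 1.** All performances $Y(x,\xi_x)$ lie in $[0,1]$.

### 3.2. Quantum Simulation Oracle

**Definition 2.** A *quantum simulation oracle* is a unitary $\mathcal Q$ on a solution register, a noise register, and an output register such that, for all $x\in\mathcal X$,

$$
\mathcal Q\,|x\rangle|0\rangle|0\rangle=|x\rangle\sum_{\xi_x}\sqrt{P(\xi_x)}\,|\xi_x\rangle|Y(x,\xi_x)\rangle .
$$

A *query* is one use of $\mathcal Q$ or $\mathcal Q^\dagger$. Each term of the sum may also carry a normalized workspace state, which changes nothing below.

### 3.3. Nested Grover Search

Given $\epsilon,\delta\in(0,1)$, fix a repetition count and a step size,

$$
L=32+\left\lceil 2\log_2\frac{N}{\epsilon\delta}\right\rceil,\qquad \rho=\frac1{10\sqrt L}.
$$

Algorithm 1 keeps an incumbent $\hat x$ and an interval $[b-w,b]$ intended to contain both $y(\hat x)$ and $y(x^\star)$. Each iteration uses a flag circuit $F_{b,w}$, defined below, to search for a solution whose mean is close to $b$. Success raises the lower end of the interval, and failure lowers the upper end. The width shrinks by the same factor in both cases.

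> **Algorithm 1: Nested Grover Search**
>
> 1. Set $b\gets1$ and $w\gets1$, and let $\hat x$ be any solution.
> 2. While $w>\epsilon$:
>    - Run $\mathrm{Search}(F_{b,w},1/\sqrt{2N})$.
>    - If it returns an outcome with label $x$, set $\hat x\gets x$. If it returns $\bot$, set $b\gets b-\rho w$.
>    - Set $w\gets(1-\rho)w$.
> 3. Return $\hat x$.

The quantity $b$ never increases and $b-w$ never decreases, so $b\in[0,1]$ on every execution. The search routine tries iteration counts on a geometric grid.

> **Algorithm 2: $\mathrm{Search}(B,h)$, for $0<h\le1$**
>
> 1. Let $J=\lceil\log_3(1/h)\rceil$. For each $n\in\{1,3,9,\dots,3^J\}$, prepare $L$ copies of $B^{[n]}|0\rangle$ in fresh registers.
> 2. Measure all copies. Return the first marked outcome, or $\bot$ if there is none.

It remains to build the flag circuit, which we do in two steps.

**The difference circuit.** Let $V_x$ write $x$ into the solution register with NOT gates and then apply $\mathcal Q$. When the output register holds $v\in[0,1]$, let $R_b$ rotate one extra qubit by

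$$
|0\rangle\mapsto(b-v)|0\rangle+\sqrt{1-(b-v)^2}\,|1\rangle .
$$

On other register values, $R_b$ is the identity. Define $D_{x,b}=V_x^\dagger R_bV_x$, and mark only the all-zero outcome. This circuit makes two queries, and

$$
\langle0|D_{x,b}|0\rangle=\sum_{\xi_x}P(\xi_x)\bigl(b-Y(x,\xi_x)\bigr)=b-y(x),
\qquad\text{so}\qquad p_{D_{x,b}}=(b-y(x))^2. \tag{3}
$$

A marked outcome is thus evidence that $y(x)$ differs from $b$. We say that $x$ *passes* if $\mathrm{Search}(D_{x,b},w/2)$ returns $\bot$, and we write $f(x)$ for the probability that it does.

**The flag circuit.** The circuit $F_{b,w}$ prepares a separate *label* register in the state $N^{-1/2}\sum_x|x\rangle$. Conditioned on label $x$, it performs Step 1 of $\mathrm{Search}(D_{x,b},w/2)$, which is unitary. An outcome of $F_{b,w}$ is marked if none of the copies prepared in that step reads all zeros.

The solution $x$ enters Step 1 only through the NOT gates in $V_x$ and $V_x^\dagger$. Replacing them by controlled-NOT gates from the label register implements the conditioning exactly, with no extra or controlled queries. Consequently,

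$$
P_{F_{b,w}}(\text{the outcome is marked and has label }x)=\frac{f(x)}{N}. \tag{4}
$$

## 4. Correctness and Query Complexity Analysis

Lemma 1 says that the search detects a marked probability of at least $h^2$, and rarely returns an outcome from a set whose probability is much smaller. It is used for both the inner and the outer search.

**Lemma 1 (Correctness and Query Complexity of Algorithm 2).** *For every circuit $B$ and every $h\in(0,1]$, the procedure $\mathrm{Search}(B,h)$ has the following properties.*

*(a) It makes at most $5L/h$ calls to $B$.*

*(b) If $p_B\ge h^2$, it returns $\bot$ with probability at most $2^{-L}$.*

*(c) For any set $S$ of marked outcomes, it returns an element of $S$ with probability at most $11L\,P_B(S)/h^2$.*

Lemma 2 applies this to the difference circuit. We need no information about solutions at intermediate distances from $b$.

**Lemma 2 (Correctness and Query Complexity of the Flag Circuit).** *Let $b\in[0,1]$ and $w\in(0,1]$. The circuit $F_{b,w}$ makes at most $20L/w$ queries, and*

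$$
f(x)\le2^{-L}\ \text{ if }\ |b-y(x)|\ge w/2,\qquad f(x)\ge\tfrac12\ \text{ if }\ |b-y(x)|\le\rho w .
$$

A second application of Lemma 1, now to the flag circuit, gives the main result.

**Theorem 1 (Correctness and Query Complexity of Algorithm 1).** *Under Assumption 1, for all $\epsilon,\delta\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-PAC and always makes at most*

$$
1500\,L^{5/2}\,\frac{\sqrt N}{\epsilon}
$$

*queries. In particular, it satisfies (1), and its query complexity is $\tilde O(\sqrt{|\mathcal X|})$ for constant $\epsilon$.*

The reason is that either result of an iteration is informative. A solution that is found has mean at least $b-w/2$, so it is a valid incumbent for the narrower interval. If nothing is found, then no mean lies within $\rho w$ of $b$, so $b$ can safely be lowered by that amount.

## 5. Conclusion

The quadratic speedup for fixed-confidence R&S, in both $N$ and $1/\epsilon$, follows from Grover's rotation formula alone. Approaching the optimal value from above removes the need to estimate any mean. The short steps cost a factor $\sqrt L$, which is absorbed by the polylogarithmic term in (1). It would be interesting to find an equally elementary proof of the logarithm-free bound of Bae (2026).

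## Appendix

### A. Proof of Lemma 1

We have $1/h\le3^J<3/h$. Summing over $n\in\{1,3,\dots,3^J\}$ gives

$$
\sum_n n<\tfrac32\cdot3^J<\frac5h,\qquad \sum_n n^2<\tfrac98\cdot9^J<\frac{11}{h^2}.
$$

The first bound proves (a). The second proves (c), by (2) and a union bound over the copies.

For (b), we have $\theta\ge\sin\theta\ge h$, so $3^J\theta\ge1>\pi/4$. Take the smallest $n$ in the list with $n\theta\ge\pi/4$. Then $n\theta\le3\pi/4$: this follows from minimality if $n>1$, and from $\theta\le\pi/2$ if $n=1$. By (2), each of the $L$ independent copies for this $n$ is marked with probability $\sin^2n\theta\ge1/2$. ∎

### B. Proof of Lemma 2

Apply Lemma 1 to $B=D_{x,b}$ with $h=w/2$, recalling from (3) that $p_B=(b-y(x))^2$. Each call makes two queries, so (a) gives the query bound. If $|b-y(x)|\ge w/2$, then (b) gives $f(x)\le2^{-L}$. If $|b-y(x)|\le\rho w$, then (c) gives

$$
1-f(x)\le\frac{11L(\rho w)^2}{(w/2)^2}=44L\rho^2=0.44<\tfrac12 .
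$$

∎

### C. Proof of Theorem 1

**Query complexity.** The widths used in the loop are $w_t=(1-\rho)^t$ for $t=0,\dots,T-1$. The number $T$ is deterministic, and $w_{T-1}>\epsilon$. Hence

$$
T\le\sum_{t<T}\frac1{w_t}\le\frac1\epsilon\sum_{j\ge0}(1-\rho)^j=\frac{10\sqrt L}{\epsilon}. \tag{5}
$$

By Lemmas 1(a) and 2, iteration $t$ makes at most $5L\sqrt{2N}\cdot20L/w_t$ queries. By (5), the total is at most $1000\sqrt2\,L^{5/2}\sqrt N/\epsilon$.

**Correctness.** Consider the invariant

$$
b-w\le y(\hat x)\le y(x^\star)\le b. \tag{6}
$$

It holds initially. If it holds at termination, then $\hat x$ is $\epsilon$-optimal because $w\le\epsilon$. Condition on any history for which (6) holds at the start of an iteration, and let $b,w$ be the values at that time. We bound the probabilities of two bad events.

1. *The search returns a label $x$ with $y(x)<b-w/2$.* By (4) and Lemma 2, the marked outcomes of $F_{b,w}$ with such labels have total probability at most $2^{-L}$. By Lemma 1(c) with $h^2=1/(2N)$, this event has probability at most $22LN2^{-L}$.

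2. *The search returns $\bot$ although $y(x^\star)>b-\rho w$.* Since $y(x^\star)\le b$, Lemma 2 gives $f(x^\star)\ge1/2$ in this case. Thus $p_{F_{b,w}}\ge1/(2N)$ by (4). By Lemma 1(b), this event has probability at most $2^{-L}$.

Suppose that neither event occurs. If a label is returned, then $b$ is unchanged and the new incumbent has mean at least $b-w/2\ge b-(1-\rho)w$. If $\bot$ is returned, then the incumbent and the lower end of the interval are unchanged, and the new upper end $b-\rho w$ is at least $y(x^\star)$. In both cases, (6) is preserved.

By (5) and a union bound over the first iteration that violates (6), the failure probability is at most

$$
\frac{10\sqrt L}{\epsilon}\cdot23LN2^{-L}
=\bigl(230L^{3/2}2^{-L/2}\bigr)\cdot\frac N\epsilon\,2^{-L/2}\le\delta .
$$

Indeed, the factor in parentheses is less than $1$ at $L=32$ and decreases thereafter, while $2^{-L/2}\le\epsilon\delta/N$ by the choice of $L$. ∎

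### D. The Guarantee for SOGAS Itself

This section is not used above. It verifies that the original procedure is $(\epsilon,\delta)$-PAC and satisfies (1). We keep the case analysis of Hu et al. (2026), but work with outcome probabilities, as in (4), in place of idealized states.

SOGAS is defined in terms of three published subroutines. With failure probability at most $\gamma\le1/2$, they do the following.

- Mean estimation approximates a $[0,1]$-valued mean within $\tau$, using $O(\tau^{-1}\log(1/\gamma))$ queries (Kothari and O'Donnell 2023, Theorem 1.1, with medians).
- If $p_B\ge p_0$, amplitude estimation approximates $p_B$ within $10\%$, using $O(p_0^{-1/2}\log(1/\gamma))$ calls (Brassard et al. 2002, Theorem 12, with medians).
- If $p_B\ge p_0$, amplitude amplification samples from $P_B$ conditioned on a marked outcome, at the same cost (Brassard et al. 2002).

**The procedure.** For an interval $[a,b]$, put $\eta=(b-a)/4$, and let $s$ be the power of two in $(\eta/4,\eta/2]$. Given $c$ and $\kappa$, the SOGAS flag circuit prepares a uniform label $x$ from $n$ solutions. It estimates $y(x)$ within $s/3$ with failure probability $\alpha=\kappa^2/(4n^3)$, and marks the outcome if the estimate exceeds $c-3s/2$. In the original notation, $s=2^{-m}$ and $c=\ell+\eta$. Let $p$ be the marked probability, and run the last two subroutines with $p_0=1/(2n)$.

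The first stage starts from $[0,1]$ and adds a dummy solution of mean $1$, so $n=N+1$. While $b-a\ge\epsilon/2$, iteration $t=0,1,\dots$ sets $c=a+3\eta$, $\delta_t=\delta/2^{t+2}$, and $\kappa=\delta_t/10$. It estimates $p$ with failure probability $\delta_t$. It keeps $[c-2s,b]$ if the estimate exceeds $3/(2n)$, and $[a,c-s]$ otherwise.

The second stage uses $n=N$, $c=a+\eta/4$, and $\kappa=\delta/100$. It outputs the label found by amplitude amplification, run with failure probability $\delta/4$ as in the original analysis.

**Correctness.** A label $x$ is marked with conditional probability at least $1-\alpha$ if $y(x)\ge c-s$, and at most $\alpha$ if $y(x)<c-2s$. Also, $n\alpha\le1/400$.

In the first stage, the dummy ensures $p\ge p_0$. Suppose that $y(x^\star)\in[a,b]$ and that the estimate of $p$ is accurate.

- If $y(x^\star)<c-2s$, then $1.1\,np\le1.1(1+n\alpha)<3/2$, so the left interval is kept.
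- If $y(x^\star)\ge c-s$, then $0.9\,np\ge1.8(1-\alpha)>3/2$, so the right interval is kept.
- Otherwise, both intervals contain $y(x^\star)$.

The final interval therefore contains $y(x^\star)$ except with probability $\sum_t\delta_t\le\delta/2$.

On that event, the second stage has $c-s<a\le y(x^\star)$, so $p\ge1/(2N)$. It also has $c-2s\ge a-3\eta/4>b-\epsilon\ge y(x^\star)-\epsilon$. Conditioned on a marked outcome, the label thus fails to be $\epsilon$-optimal with probability at most $\alpha/p\le2N\alpha\le\delta/4$. The total failure probability is at most $\delta/2+\delta/4+\delta/4=\delta$.

**Query complexity.** An iteration replaces the width $4\eta$ by $\eta+2s$ or $3\eta-s$, so it multiplies the width by a factor in $[3/8,11/16]$. There are therefore $O(\log(2/\epsilon))$ iterations, and the final width is at least $3\epsilon/16$. Each iteration, and the second stage, makes $O(L^2\sqrt N/\eta)$ queries. The geometric sum of these costs is $O(L^2\sqrt N/\epsilon)$. ∎
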